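\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Linear Convergence of Particle-based Flow Matching\\ for Non-potential Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
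\maketitle

\begin{abstract}
The particle-based Flow Matching (FM) scheme of Yu, Lee, Xie and Cheng computes first-order mean-field games (MFGs) by alternating a proximal update of trajectories with resampling along a regressed velocity field. Its convergence is known only for optimal control, where players do not interact. Even there, the sublinear rate assumes regular velocity fields and the linear rate omits the FM step. We prove dimension-free linear convergence, with the FM step, for displacement monotone and semi-monotone MFGs that need not have a potential. No regularity of the iterates is needed if the particles are resampled once per block of explicit length. Resampling at every step converges globally for nearly potential games, globally for all these games when the velocity fields are Lipschitz, and for all these games with smooth data after a single warm-up block. In the last two cases our geometric rate is the best that any choice of step sizes can guarantee. The main new estimate shows that resampling, although discontinuous in the proximal norm, is weakly the identity to first order near the equilibrium.
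\end{abstract}

\section{Introduction}

A mean-field game (MFG) \cite{LL,HMC} models a continuum of small players whose costs depend on the distribution $\rho$ of the population. In a first-order game, a player following a random trajectory $X$ with $X_0\sim\mu$ pays
\begin{equation}\label{eq:cost}
\cJ(X;\rho)=\E\Big[\int_0^1\Big(\tfrac12|\dot X_t|^2+F[\rho_t](X_t)\Big)\dd t+G[\rho_1](X_1)\Big].
\end{equation}
An equilibrium is an $X$ that minimizes this cost when $\rho_t$ is the law of $X_t$ itself. If $F,G$ are first variations, the game is called potential and equilibria are critical points of one objective. If $F,G$ do not depend on $\rho$, the game is an optimal control problem. In general it is only a fixed-point problem.

Yu, Lee, Xie and Cheng \cite{YLXC} proposed a mesh-free method for the general problem. It moves particles by a proximal step against the current population, fits a velocity field to them by Flow Matching (FM), and resamples the particles along that field. Their main theorem \cite[Thm.~4.6]{YLXC} concerns optimal control. It gives an $O(1/K)$ stationarity bound, assuming that every fitted field is locally Lipschitz. For strongly convex costs it gives a linear rate for the iteration with FM removed. Convergence for interacting players is left open there.

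Two obstacles arise. Without a potential, no objective is known to decrease. The usual substitute is the distance to the equilibrium, but resampling reconnects trajectories and can multiply that distance by an arbitrarily large factor (Example~\ref{ex:jump}).

In this work, we handle both obstacles for displacement semi-monotone games. Let $m$ be the monotonicity modulus, including the contribution of the kinetic energy, and let $\kappa$ be the Lipschitz constant of the forces with respect to the population. Our contributions are the following.
\begin{enumerate}
\item We prove global linear convergence for non-potential games with any ratio $\kappa/m$, when resampling follows each block of particle updates of an explicit length. This is the loop structure of \cite[Algorithm~1]{YLXC}. Nothing is assumed about the fitted fields (Theorem~\ref{thm:main}(i)).
\item We allow resampling at every step, with geometric rate $\kappa^2/(\kappa^2+m^2)$. This holds globally if the fitted fields are Lipschitz. For smooth data it holds for arbitrary fitted fields after one warm-up block (Theorem~\ref{thm:main}(ii),(iii)). No choice of step sizes gives a better worst-case rate (Example~\ref{ex:sharp}).
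\item For potential and nearly potential games, we prove global linear convergence under every resampling schedule. We also extend the stationarity bound of \cite{YLXC} to nonconvex potential games and remove its regularity assumption (Theorem~\ref{thm:pot}).
\end{enumerate}

\subsection{Related works}

\paragraph{Fictitious play}
Convergence of fictitious play was proved for potential MFGs in \cite{CH}, with rates in \cite{LP} and an extension to non-potential games in \cite{YCLZ}. Meynard \cite{Mey2} studies fictitious play and gradient descent on controls for potential games. Fictitious play averages exact best responses, and none of these iterations has an FM step.

\paragraph{Displacement monotone MFGs}
Well-posedness under displacement monotonicity is developed in \cite{Ahuja,GMMZ,MM}. M\'esz\'aros and Osborne \cite{MO} bound the discretization error of a particle method for first-order games. The closest iterative result is due to Meynard \cite{Mey1}, who writes the game as a strongly monotone equation in a Hilbert space of controls and proves linear convergence of the extragradient method. That work allows noise and more general Lagrangians. We use the same Hilbert space viewpoint, and our contraction estimate \eqref{eq:dist} is a standard argument of this kind. The iteration in \cite{Mey1} is open-loop: trajectories are never replaced by the flow of a fitted feedback. Our subject is the effect of that replacement.

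\paragraph{Flow matching and rectification}
The fact that FM \cite{Lipman} preserves marginals and lowers convex transport costs underlies rectified flow \cite{LGL}, and was used for MFGs in \cite{YLXC}. The fitted ODE can be ill-posed \cite{HCD}, so we define resampling through the superposition principle \cite{AGS}. It is known that rectification leaves non-crossing interpolations unchanged \cite{LGL,ABV}. Lemma~\ref{lem:rigid} derives non-crossing from Lipschitz regularity.

\subsection{Notations}

Let $H^1=H^1(0,1;\R^d)$ and $H=\{h\in H^1:h_0=0\}$. Let $\nu=\mathrm{d}t+\delta_1$, a measure on $[0,1]$, and write $\langle\cdot,\cdot\rangle_\nu$ and $|\cdot|_\nu$ for the inner product and norm of $L^2(\nu;\R^d)$. Put $a(g,h)=\int_0^1\dot g\cdot\dot h\dd t$ and $|h|_H^2=a(h,h)$, so that $\sup_t|h_t-h_0|\le|h|_H$. For random paths,
\[
\langle U,V\rangle=\E\langle U,V\rangle_\nu,\qquad \|U\|^2=\E|U|_\nu^2,\qquad \|U\|_H^2=\E|U|_H^2 .
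\]
Thus $\|\cdot\|$ is the proximal norm of \cite{YLXC}. Set $f_t[\rho]=F[\rho_t]$ for $t<1$ and $f_1[\rho]=G[\rho_1]$. For a path $\gamma$, the symbol $\nabla f[\rho](\gamma)$ denotes $t\mapsto\nabla f_t[\rho](\gamma_t)$.

\section{Preliminaries}

This section fixes the class of games and recalls the properties of their equilibria.

\subsection{Mean-field games in Lagrangian coordinates}

Fix any $\mu\in\cP_2(\R^d)$. An \emph{ensemble} is a square-integrable $H^1$-valued random variable $X$ with $X_0\sim\mu$, on any probability space. We write $\rho^X_t$ for the law of $X_t$. The characteristic maps of \cite{YLXC} are the ensembles that are functions of $X_0$. The cost \eqref{eq:cost} equals $\E j(X;\rho)$, where
\[
j(\gamma;\rho)=\tfrac12|\gamma|_H^2+\int f_t[\rho](\gamma_t)\dd\nu(t).
\]
Additive constants play no role, so we normalize $F[\rho](0)=G[\rho](0)=0$.

The game is \emph{potential} if there are $\cF,\cG:\cP_2(\R^d)\to\R$ with
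\[
\cF(\rho')-\cF(\rho)=\int_0^1\!\!\int F[(1-s)\rho+s\rho']\dd(\rho'-\rho)\dd s,
\]
and likewise for $\cG,G$. Its objective is then $\cJ(X)=\frac12\|X\|_H^2+\int_0^1\cF(\rho^X_t)\dd t+\cG(\rho^X_1)$.

\subsection{Displacement monotonicity}

Let $k\in(0,\pi/2)$ solve $k\tan k=1$, and let $\lambda_1=k^2\approx0.740$. This is the first eigenvalue of $-\ddot h=\lambda h$, $h_0=0$, $\dot h_1=\lambda h_1$, with eigenfunction $\sin kt$. Hence $|h|_H^2\ge\lambda_1|h|_\nu^2$ on $H$. Each assumption below is imposed on both $F$ and $G$.

\begin{enumerate}[label=(A\arabic*)]
\item $F[\rho]\in C^1(\R^d)$ and $|\nabla F[\rho](x)-\nabla F[\rho'](x')|\le L|x-x'|+\kappa W_2(\rho,\rho')$.
\item For some $\lambda>-\lambda_1$ and all square-integrable random vectors $U\sim\rho$, $U'\sim\rho'$,
\[
\E\big[(\nabla F[\rho](U)-\nabla F[\rho'](U'))\cdot(U-U')\big]\ge\lambda\,\E|U-U'|^2 .
\]
\item $F[\rho]\in C^2(\R^d)$ and $|\nabla^2F[\rho](x)-\nabla^2F[\rho'](x')|_{\rm op}\le M(|x-x'|+W_2(\rho,\rho'))$.
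\end{enumerate}

For $\lambda=0$, (A2) is displacement monotonicity. In optimal control it says that $F,G$ are $\lambda$-convex. It also holds if $F,G$ are Lasry--Lions monotone and $\lambda$-convex in $x$, as one sees by adding the two convexity inequalities. We need (A3) only for Lemma~\ref{lem:weak} and Theorem~\ref{thm:main}(iii). Set
\begin{equation}\label{eq:coer}
m=\lambda+\lambda_1,\quad m_1=\min\{1,m/\lambda_1\},\quad\text{so that}\quad
|h|_H^2+\lambda|h|_\nu^2\ge\max\{m|h|_\nu^2,\ m_1|h|_H^2\}\quad(h\in H).
\end{equation}

The next proposition is essentially known \cite{MM,Mey1,MO}. Appendix~\ref{ap:eq} proves it in the form that we use.

\begin{proposition}\label{prop:eq}
Assume (A1) and (A2).
\begin{enumerate}[label=(\roman*)]
\item Every $F[\rho]$ and $G[\rho]$ is $\lambda$-convex. The game has an equilibrium, unique in law, with marginals $\rho^*$.
\item Let $\Gamma(x)$ be the minimizer of $j(\cdot;\rho^*)$ among paths starting at $x\in\R^d$. Each $\Gamma_t$ is a bijection of $\R^d$, and $\Gamma$ is the flow of a field $v^*$ that is $\Lambda$-Lipschitz in space, with $\Lambda=2L(1+2L/m_1)$.
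\item For an ensemble $X$, put $X^*=\Gamma(X_0)$ and $\cE(X)=\cJ(X;\rho^*)-\cJ(X^*;\rho^*)$. Then
\begin{equation}\label{eq:equiv}
\max\Big\{\frac m2\|X-X^*\|^2,\ \frac{m_1}2\|X-X^*\|_H^2\Big\}\le\cE(X)\le\frac{1+L/\lambda_1}2\|X-X^*\|_H^2 .
\end{equation}
Moreover, with $C=C(\lambda,L,\kappa)$,
\begin{equation}\label{eq:errors}
\sup_tW_2^2(\rho_t^X,\rho_t^*)+\E\int_0^1|\dot X_t-v_t^*(X_t)|^2\dd t+\Big(\cJ(X;\rho^X)-\inf_{X'}\cJ(X';\rho^X)\Big)\le C\cE(X).
\end{equation}
\end{enumerate}
\end{proposition}

A rate for $\cE$ therefore gives the same rate for the trajectories, the population, the velocity and the exploitability.

\section{Method}

We now state the scheme of \cite{YLXC} in a form that does not presuppose regular velocity fields.

\subsection{Particle update}

For a step size $\alpha>0$ and a path $\gamma$, let
\[
T_\rho\gamma=\argmin_{\gamma'\in\gamma+H}\Big\{j(\gamma';\rho)+\frac1{2\alpha}|\gamma'-\gamma|_\nu^2\Big\}.
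\]
Assume (A1), and either (A2) or $\alpha L\le1$. The objective is then continuous and strongly convex on $\gamma+H$, and $\gamma^+=T_\rho\gamma$ is characterized by
\begin{equation}\label{eq:EL}
a(\gamma^+,h)+\langle\nabla f[\rho](\gamma^+),h\rangle_\nu=\alpha^{-1}\langle\gamma-\gamma^+,h\rangle_\nu\qquad(h\in H).
\end{equation}
The map $T_\rho$ is Lipschitz on $H^1$. Indeed, if two inputs differ by $\delta$ and the outputs by $\delta^+$, testing the difference of their equations with $h=\delta^+-\delta_0$ gives $|h|_H\le C(|\delta_0|+|\delta|_\nu)$. In particular, $T_\rho$ maps ensembles to ensembles.

\subsection{Flow matching and resampling}

The FM field of $X$ is the Borel field $v^X_t(y)=\E[\dot X_t\mid X_t=y]$. It minimizes $\E\int_0^1|v_t(X_t)-\dot X_t|^2\dd t$, and is unique $\rho^X_t\otimes\mathrm{d}t$-almost everywhere.

\begin{definition}
A \emph{resampling} of $X$ is an ensemble $Y$ such that $\rho^Y=\rho^X$ and, almost surely, $\dot Y_t=v_t^X(Y_t)$ for a.e.\ $t$.
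\end{definition}

Resamplings always exist (Lemma~\ref{lem:res}). If $v^X$ is locally Lipschitz, then $Y$ is its ODE flow, as in \cite{YLXC}. Otherwise there may be several resamplings, and our results hold for every choice.

A \emph{schedule} is a set $\cS\subset\mathbb N=\{1,2,\dots\}$. A \emph{run} starts from any ensemble $X^{(0)}$ and, with $\rho^{(\ell)}=\rho^{X^{(\ell)}}$, sets
\begin{equation}\label{eq:scheme}
X^{(\ell+1/2)}=T_{\rho^{(\ell)}}X^{(\ell)},\qquad
X^{(\ell+1)}=\begin{cases}\text{a resampling of }X^{(\ell+1/2)},&\ell+1\in\cS,\\ X^{(\ell+1/2)},&\ell+1\notin\cS.\end{cases}
\end{equation}
We write $v^{(\ell+1)}$ for the FM field of $X^{(\ell+1/2)}$. The schedule $\cS=\mathbb N$ is the three-step scheme of \cite[Sec.~3.2]{YLXC}. The schedule $\cS=N\mathbb N$ corresponds to \cite[Algorithm~1]{YLXC} with $N$ inner iterations.

\section{Theory}

Section~\ref{sec:res} describes what resampling does to an ensemble. Section~\ref{sec:rate} combines this with estimates for the particle update to obtain the rates. All proofs are in Appendix~\ref{ap:proofs}.

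\subsection{Effect of flow matching on trajectories}\label{sec:res}

The first lemma is the known descent property of FM \cite{LGL,YLXC}, stated for general resamplings.

\begin{lemma}\label{lem:res}
Every ensemble $X$ has a resampling. Every resampling $Y$ satisfies $\|Y\|_H\le\|X\|_H$ and, for each bounded Borel field $\psi$,
\begin{equation}\label{eq:flux}
\E\int_0^1\psi_t(Y_t)\cdot\dot Y_t\dd t=\E\int_0^1\psi_t(X_t)\cdot\dot X_t\dd t .
\end{equation}
In particular, $\cE(Y)\le\cE(X)$ under (A1) and (A2).
\end{lemma}

Call a field \emph{regular} if it has a version that is Lipschitz in space, uniformly in time. When $\mu$ has compact support, we require this only on compact sets, so that the class $C_v$ of \cite{YLXC} is included. Call an ensemble \emph{Lipschitz} if $X=\Xi(X_0)$ for a Lipschitz map $\Xi:\supp\mu\to H^1$. An example is the flow of any bounded Lipschitz field.

\begin{lemma}\label{lem:rigid}
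If $X=\Xi(X_0)$ is Lipschitz and $v^X$ is regular, then every resampling satisfies $Y=\Xi(Y_0)$.
\end{lemma}

So, from a Lipschitz start, exact FM first changes the law of the trajectories at a step where the fitted field is irregular. Irregular fields do occur (Example~\ref{ex:irreg}). The next lemma is our main tool for them. The deviation $X-X^*$ has size at most of order $\cE(X)^{1/2}$, yet resampling changes its averages against Lipschitz functions of the starting point only by $O(\cE(X))$.

\begin{lemma}\label{lem:weak}
Assume (A1)--(A3). Let $w:\R^d\to L^2(\nu;\R^d)$ be bounded by $B$ and $B$-Lipschitz. For every ensemble $X$ and every resampling $Y$ of $X$,
\[
\big|\langle w(Y_0),Y-Y^*\rangle-\langle w(X_0),X-X^*\rangle\big|\le C(\lambda,L,M)\,B\,\cE(X).
\]
\end{lemma}

\subsection{Convergence rate of the proximal fixed-point scheme}\label{sec:rate}

Resampling lowers $\cE$ but may increase the distance to the equilibrium. For small steps the particle update lowers that distance, but may increase $\cE$.

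\begin{lemma}\label{lem:step}
Assume (A1) and (A2), and let $X^+=T_{\rho^X}X$. For every $\alpha>0$,
\begin{align}
(1+2\alpha m-\alpha^2\kappa^2)\|X^+-X^*\|^2&\le\|X-X^*\|^2,\label{eq:dist}\\
(1+\alpha m)\,\cE(X^+)&\le\cE(X)+\tfrac12\alpha\kappa^2\|X-X^*\|^2.\label{eq:energy}
\end{align}
If $\kappa=0$, then $(1+\alpha m)^2\cE(X^+)\le\cE(X)$.
\end{lemma}

We can now state the main result. Write $\cE_\ell=\cE(X^{(\ell)})$.

\begin{theorem}[General games]\label{thm:main}
Assume (A1), (A2) and $\alpha\kappa^2\le m$. Put
\[
q=\frac1{1+\alpha m},\qquad \theta_n=\Big(1+\frac{n\alpha\kappa^2}m\Big)q^n .
\]
Every run of \eqref{eq:scheme} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\cS$ contains no integer strictly between $\ell$ and $\ell+n$, then $\cE_{\ell+n}\le\theta_n\cE_\ell$. Moreover:
\begin{itemize}
\item if $\kappa\ge m$ and $\cS=N\mathbb N$ with $N\ge\frac4{\alpha m}\log_2\frac{2\kappa}m$, then $\theta_N\le\frac12$, so $\cE_{KN}\le2^{-K}\cE_0$;
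\item if $\kappa<m$, then $\theta_1<1$ and $\cE_\ell\le\theta_1^\ell\cE_0$ for every schedule;
\item if $\kappa=0$, then $\cE_\ell\le q^{2\ell}\cE_0$ for every schedule.
\end{itemize}
\item If $X^{(0)}$ is Lipschitz and $v^{(\ell)}$ is regular for each $\ell\in\cS$, then, for every schedule,
\[
\cE_\ell\le\theta_\ell\,\cE_0\le(1+\ell)\,q^\ell\,\cE_0 .
\]
The Lipschitz constants of $v^{(\ell)}$ need not be bounded in $\ell$.
\item Assume also (A3). There is $\varepsilon_0>0$ such that, for every schedule and every $r\in(q,1)$,
\[
\cE_{\ell_0}\le\varepsilon_0^2\quad\Longrightarrow\quad\cE_\ell\le C_r\,r^{\ell-\ell_0}\cE_{\ell_0}\quad\text{for all }\ell\ge\ell_0 .
\]
Here $\varepsilon_0$ depends only on $\alpha,\lambda,L,\kappa,M$, and $C_r$ only on these and $r$. By (i), the hypothesis holds from any $X^{(0)}$ if $\theta_{\ell_0}\cE_0\le\varepsilon_0^2$ and no resampling occurs before step $\ell_0$.
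\end{enumerate}
\end{theorem}

None of the constants depends on $d$ or $\mu$, and $q,\theta_n$ do not depend on $L$. For $\kappa>0$, the step $\alpha=m/\kappa^2$ gives $q=\kappa^2/(\kappa^2+m^2)$.

The theorem also improves the optimal control case. There, \cite{YLXC} obtains the factor $(1+2\alpha\lambda)^{-1}$ without FM, for $\lambda>0$ and $\alpha<1/L$; that bound is contained in \eqref{eq:dist}. Part (i) gives the smaller factor $(1+\alpha(\lambda+\lambda_1))^{-2}$ with FM, for all $\lambda>-\lambda_1$ and all $\alpha>0$.

When the game is close to a potential one, neither regularity nor a warm-up is needed, however strong the interaction is.

\begin{theorem}[Potential and nearly potential games]\label{thm:pot}
Assume (A1), and consider any run with any schedule.
\begin{enumerate}[label=(\roman*)]
\item If the game is potential, $\cJ\ge\underline{\cJ}$ on ensembles, and $\alpha(L+\kappa)\le1$, then
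\[
\sum_{\ell\ge0}\|X^{(\ell+1/2)}-X^{(\ell)}\|^2\le2\alpha\big(\cJ(X^{(0)})-\underline{\cJ}\big).
\]
In particular, the smallest of the first $K$ terms is $o(1/K)$.
\item Assume (A2). Suppose that $(F,G)$ is the sum of a potential pair and a pair $(F',G')$ satisfying (A1) with constants $L'$ and $\kappa'<m$. Let $\eta=1-\kappa'/m$ and $4\alpha\kappa\le\eta$. Then
\[
\cE_\ell\le\frac{C(\lambda,L,\kappa)}{\eta}\Big(1+\frac{\alpha\eta m}4\Big)^{-\ell}\cE_0 .
\]
\end{enumerate}
\end{theorem}

\section{Examples}

We identify $\R^2$ with $\mathbb C$. The first example shows that the rate and the threshold $-\lambda_1$ are sharp. The other two show why resampling needs its own analysis.

\begin{example}[Sharpness]\label{ex:sharp}
Let $\mu$ be centered, $\kappa>0$, and
\[
F[\rho](x)=G[\rho](x)=\frac\lambda2|x|^2+\kappa\,x\cdot\Big(i\int y\dd\rho(y)\Big).
\]
For $\lambda>-\lambda_1$ this game satisfies (A1)--(A3), and its equilibrium is centered. Start from $X^{(0)}_t=X^*_t+c_0\sin kt$ with $c_0\in\mathbb C\setminus\{0\}$. By \eqref{eq:EL} and Lemma~\ref{lem:rigid}, the iterates keep this form under every schedule, with $c_{\ell+1}=\frac{1-i\alpha\kappa}{1+\alpha m}c_\ell$. By Cauchy--Schwarz,
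\[
\frac{\cE_{\ell+1}}{\cE_\ell}=\frac{1+\alpha^2\kappa^2}{(1+\alpha m)^2}\ge\frac{\kappa^2}{\kappa^2+m^2}.
\]
So no sequence of step sizes beats the geometric rate in Theorem~\ref{thm:main}(ii),(iii) at $\alpha=m/\kappa^2$. The run diverges if $\alpha(\kappa^2-m^2)>2m$, so the step restriction has the right order for $\kappa\gg m$.

Now take $\kappa=0$ and $\lambda=-\lambda_1$. For $c\in\R^2$, the derivative of $j$ at any path $\gamma$ in the direction $c\sin kt$ equals $-k\,c\cdot\gamma_0$. Hence there is no equilibrium unless $\mu=\delta_0$.
\end{example}

\begin{example}[Regularity can fail after one step]\label{ex:irreg}
Let $F=G=0$, let $\mu$ be uniform on the unit disc, and fix any $\alpha>0$. Put $\sigma=\alpha^{-1/2}$, $I_p=\int t^p\sinh(\sigma t)\dd\nu$, and
\[
b_t=1-t/t_1+i\,t(t-t_2),\qquad t_1=\frac{I_1}{I_0+1/\sigma},\qquad t_2=\frac{I_2}{I_1}.
\]
Since $I_1^2\le I_0I_2$, we have $0<t_1<t_2$, so $b$ never vanishes. Thus $X^{(0)}_t=b_tX_0$ is the flow of a smooth linear field. The particle update gives $X^{(1/2)}_t=c_tX_0$ for a complex path $c$. Testing \eqref{eq:EL} with $\sinh\sigma t$ yields
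\[
c_1(\sigma\cosh\sigma+\sigma^2\sinh\sigma)=\sigma+\sigma^2\int b_t\sinh(\sigma t)\dd\nu=0 .
\]
Hence $\rho^{(1)}_1=\delta_0$. By backward uniqueness for ODEs, $v^{(1)}$ is not regular.
\end{example}

\begin{example}[Resampling is discontinuous in the proximal norm]\label{ex:jump}
Keep the same game, for which $X_t^*=X_0$. Let $\vartheta_t=\pi\min\{t/\tau,1\}$ with $0<\tau<1$, and let $\chi$ be uniform on $\{0,2\}$ and independent of $X_0$. Put $X_t=e^{i\chi\vartheta_t}X_0$. By rotation invariance, $\chi$ is independent of $X_t$. So $v_t^X(y)=i\dot\vartheta_ty$, and the only resampling is $Y_t=e^{i\vartheta_t}Y_0$. Then $\|X-X^*\|^2\le4\tau\,\E|X_0|^2$, whereas $\|Y-Y^*\|^2\ge4\,\E|X_0|^2$.
\end{example}

\section{Discussion}

Our results answer the convergence question of \cite{YLXC} for displacement semi-monotone games, with one case remaining. We do not prove global convergence when the game is far from potential, the fitted fields are irregular, and resampling occurs at every step from the start. We know of no counterexample in that case.

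As in \cite{YLXC}, the analysis treats exact proximal steps and exact regression at the population level. Sampling, time discretization and network errors are not included. Finally, (A1) excludes the Kullback--Leibler terminal cost and the exponential kernel used in the experiments of \cite{YLXC}. Such couplings need different estimates.

\appendix
\section{Proofs}\label{ap:proofs}

For an ensemble $X$ and a square-integrable $H$-valued $h$ on the same probability space, define
\[
\cA(X)[h]=\E\,a(X,h)+\langle\nabla f[\rho^X](X),h\rangle .
\]
Let $X,X'$ be ensembles on one space with $X_0=X_0'$. By (A1), for any random path $U$,
\begin{equation}\label{eq:lip}
\|\nabla f[\rho^X](U)-\nabla f[\rho^{X'}](U)\|\le\kappa\|X-X'\|.
\end{equation}
Under (A2),
\begin{equation}\label{eq:mono}
(\cA(X)-\cA(X'))[X-X']\ge\|X-X'\|_H^2+\lambda\|X-X'\|^2\ge m\|X-X'\|^2 .
\end{equation}
If $X^+=T_{\rho^X}X$ and $\Delta=X-X^+$, then \eqref{eq:EL} and \eqref{eq:lip} give
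\begin{equation}\label{eq:resid}
\cA(X^+)[h]=\langle R,h\rangle\quad\text{for some $R$ with}\quad\|R-\Delta/\alpha\|\le\kappa\|\Delta\|.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:eq}}\label{ap:eq}

\begin{proof}
(i) Fix $\rho,x,y$ and let $\rho_\epsilon=(1-2\epsilon)\rho+\epsilon\delta_x+\epsilon\delta_y$. Take $U\sim\rho_\epsilon$ equal to $x$ and $y$ on two disjoint events of probability $\epsilon$. Let $U'$ be obtained by exchanging the values on these events. Then $U'\sim\rho_\epsilon$, and (A2) gives
\[
(\nabla F[\rho_\epsilon](x)-\nabla F[\rho_\epsilon](y))\cdot(x-y)\ge\lambda|x-y|^2 .
\]
Letting $\epsilon\to0$ proves $\lambda$-convexity, and the same argument applies to $G$. By \eqref{eq:coer}, $j(\cdot;\rho)$ is strongly convex on each $x+H$. So $X$ is an equilibrium exactly when $\cA(X)=0$.

On the probability space $(\R^d,\mu)$, the map $h\mapsto\cA(X_0+h)$ from $L^2(\mu;H)$ to its dual is Lipschitz. It is strongly monotone by \eqref{eq:mono} and \eqref{eq:coer}. Such a map is bijective (Browder--Minty), so an equilibrium exists. Call its marginals $\rho^*$. Its paths are optimal against $\rho^*$, so it equals $\Gamma(X_0)$. Consequently $\rho^{X^*}=\rho^*$ and $\cA(X^*)=0$ for every ensemble $X$. If $X$ is any equilibrium, \eqref{eq:mono} gives $X=X^*$.

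(ii) The optimality condition is
\begin{equation}\label{eq:ELstar}
a(\Gamma(x),h)+\langle\nabla f[\rho^*](\Gamma(x)),h\rangle_\nu=0\qquad(h\in H).
\end{equation}
Equivalently, $\dot\Gamma_s(x)=-\int_{[s,1]}\nabla f_t[\rho^*](\Gamma_t(x))\dd\nu(t)$. Let $\delta=\Gamma(x)-\Gamma(x')$, fix $s$, and test the difference of the two conditions with $h=(\delta-\delta_s)\mathbf 1_{[s,1]}$. By $\lambda$-convexity and (A1),
\[
m_1|h|_H^2\le|h|_H^2+\lambda|h|_\nu^2\le L|\delta_s|\int|h|\dd\nu\le2L|\delta_s|\,|h|_H .
\]
Thus $\sup_{t\ge s}|\delta_t|\le(1+2L/m_1)|\delta_s|$, and the formula for $\dot\Gamma$ gives $|\dot\delta_s|\le\Lambda|\delta_s|$. It follows that
\begin{equation}\label{eq:bilip}
e^{-\Lambda}|x-x'|\le|\Gamma_t(x)-\Gamma_t(x')|\le e^\Lambda|x-x'|.
\end{equation}
The image of $\Gamma_t$ is closed, and it is open by invariance of domain. So $\Gamma_t$ is bijective, and $v_t^*=\dot\Gamma_t\circ\Gamma_t^{-1}$ is $\Lambda$-Lipschitz.

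(iii) Let $D=X-X^*$. Expanding $j$ at $X^*$ with \eqref{eq:ELstar} gives
\[
\|D\|_H^2+\lambda\|D\|^2\le2\cE(X)\le\|D\|_H^2+L\|D\|^2,
\]
which implies \eqref{eq:equiv}. The first term in \eqref{eq:errors} is at most $\|D\|_H^2$. Since $|\dot X_t-v_t^*(X_t)|\le|\dot D_t|+\Lambda|D_t|$, the second satisfies
\begin{equation}\label{eq:vel}
\E\int_0^1|\dot X_t-v_t^*(X_t)|^2\dd t\le\frac{2(1+\Lambda)^2}{m_1}\,\cE(X).
\end{equation}
For the third, realize the best response $X'$ to $\rho^X$ as a function of $X_0$, and put $D'=X'-X^*$. By \eqref{eq:lip} and \eqref{eq:equiv},
\[
\cJ(X;\rho^X)-\cJ(X';\rho^X)\le\cE(X)-\tfrac m2\|D'\|^2+\kappa\|D\|(\|D\|+\|D'\|)\le(1+\kappa/m)^2\cE(X).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:res}}

\begin{proof}
We use the superposition principle \cite[Thm.~8.2.1]{AGS}: if a narrowly continuous curve of probability measures solves $\partial_t\rho+\nabla\cdot(\rho v)=0$, with $v$ Borel and $\int_0^1\!\int|v_t|^2\dd\rho_t\dd t<\infty$, then some probability measure on $H^1$ solutions of $\dot\gamma_t=v_t(\gamma_t)$ has marginals $\rho_t$.

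The chain rule and the definition of $v^X$ show that $(\rho^X,v^X)$ solves the continuity equation. Jensen's inequality gives $\int_0^1\!\int|v_t^X|^2\dd\rho_t^X\dd t\le\|X\|_H^2$. So a resampling exists, and for any resampling the left side equals $\|Y\|_H^2$. Both sides of \eqref{eq:flux} equal $\int_0^1\!\int\psi_t\cdot v_t^X\dd\rho^X_t\dd t$. Finally, $\cE(X)-\frac12\|X\|_H^2$ depends only on $\rho^X$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}

\begin{proof}
Let $S=\supp\mu$ and let $v$ be the regular version of $v^X$. The set $\{\Xi_t(x):x\in S,\ t\in[0,1]\}$ is compact when $S$ is. So in either case of the definition, all $v_t$ are $\Lambda'$-Lipschitz on this set for some $\Lambda'$.

Let $\tau\in[0,1]$ be the largest time such that $\dot\Xi_t(x)=v_t(\Xi_t(x))$ holds $\mathrm{d}t\otimes\mu$-a.e.\ on $[0,\tau]\times S$. Gronwall's inequality gives $|\Xi_\tau(x)-\Xi_\tau(x')|\ge e^{-\Lambda'}|x-x'|$ on a set of full measure, hence on $S$ by continuity. By Cauchy--Schwarz, for $t\ge\tau$,
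\[
|\Xi_t(x)-\Xi_t(x')|\ge\big(e^{-\Lambda'}-\operatorname{Lip}(\Xi)\sqrt{t-\tau}\,\big)|x-x'| .
\]
Suppose $\tau<1$. Then, for some $\tau'>\tau$, the continuous map $(t,x)\mapsto(t,\Xi_t(x))$ is injective on $[\tau,\tau']\times S$, and so has a Borel inverse. On this time interval $\dot X_t$ is therefore a function of $(t,X_t)$, and equals its conditional expectation $v_t(X_t)$. This contradicts the maximality of $\tau$.

Hence $\Xi(x)$ solves the ODE of $v$ on $[0,1]$ for $\mu$-a.e.\ $x$. Almost every path of $Y$ solves it too. Uniqueness for this ODE gives $Y=\Xi(Y_0)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weak}}

Define the second variation of $j(\cdot;\rho^*)$ at $\Gamma(x)$ by
\begin{equation}\label{eq:Q}
A_t(x)=\nabla^2f_t[\rho^*](\Gamma_t(x)),\qquad Q_x(g,h)=a(g,h)+\langle A(x)g,h\rangle_\nu .
\end{equation}
We have $Q_x(h,h)\ge m_1|h|_H^2$ on $H$. By (A3) and \eqref{eq:bilip}, each $A_t$ is $Me^\Lambda$-Lipschitz.

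\begin{proof}
Constants in this proof depend only on $\lambda,L,M$.

We first differentiate $\Gamma$. Define a matrix path $P(x)$ by requiring, for each $u\in\R^d$, that $P(x)u\in u+H$ and $Q_x(P(x)u,h)=0$ for all $h\in H$. Let $\omega=\Gamma(x')-\Gamma(x)-P(x)(x'-x)\in H$. By \eqref{eq:ELstar}, \eqref{eq:bilip} and Taylor's formula, $|Q_x(\omega,h)|\le C|x-x'|^2|h|_H$. Taking $h=\omega$ gives
\begin{equation}\label{eq:taylor}
\sup_t|\Gamma_t(x')-\Gamma_t(x)-P_t(x)(x'-x)|\le C|x-x'|^2 .
\end{equation}
So $P_t=\nabla\Gamma_t$, and $|P_t^{\pm1}|_{\rm op}\le e^\Lambda$ by \eqref{eq:bilip}. The identity
\[
Q_x\big((P(x)-P(x'))u,h\big)=\big\langle(A(x')-A(x))P(x')u,h\big\rangle_\nu
\]
shows that $P_t$ is Lipschitz in $x$, uniformly in $t$. In particular, $(t,x)\mapsto\Gamma_t(x)$ and $(t,y)\mapsto\Gamma_t^{-1}(y)$ are $C^1$.

Now pull $X$ back by the equilibrium flow: let $\xi_t=\Gamma_t^{-1}(X_t)$. Then
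\[
\xi_0=X_0,\qquad\dot\xi_t=P_t(\xi_t)^{-1}\big(\dot X_t-v_t^*(X_t)\big),
\]
and $\E|\xi|_H^2\le C\cE(X)$ by \eqref{eq:vel}. Define
\[
V_s(x)=\int_{[s,1]}P_t(x)^\top w_t(x)\dd\nu(t).
\]
Each $V_s$ is bounded by $CB$ and $CB$-Lipschitz. Since $X_t-X_t^*=\Gamma_t(\xi_t)-\Gamma_t(\xi_0)$ and $|\xi_t-\xi_0|\le|\xi|_H$, estimate \eqref{eq:taylor} and Fubini's theorem give, path by path,
\[
\langle w(X_0),X-X^*\rangle_\nu=\int_0^1V_s(\xi_0)\cdot\dot\xi_s\dd s+O(B|\xi|_H^2)=\int_0^1V_s(\xi_s)\cdot\dot\xi_s\dd s+O(B|\xi|_H^2).
\]
Let $\psi_s=(P_s^{-\top}V_s)\circ\Gamma_s^{-1}$. This field is bounded and does not depend on $X$. Taking expectations,
\[
\langle w(X_0),X-X^*\rangle=\E\int_0^1\psi_s(X_s)\cdot\big(\dot X_s-v_s^*(X_s)\big)\dd s+O(B\cE(X)).
\]
The same formula holds for $Y$. The two integrals agree by \eqref{eq:flux} and $\rho^Y=\rho^X$. Since $\cE(Y)\le\cE(X)$, the lemma follows.
\end{proof}

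\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Let $D=X-X^*$, $D^+=X^+-X^*$ and $\Delta=D-D^+$. By \eqref{eq:mono} and \eqref{eq:resid},
\[
2\alpha m\|D^+\|^2\le2\langle\Delta,D^+\rangle+2\alpha\kappa\|\Delta\|\|D^+\|\le2\langle\Delta,D^+\rangle+\|\Delta\|^2+\alpha^2\kappa^2\|D^+\|^2 .
\]
Since $2\langle\Delta,D^+\rangle+\|\Delta\|^2=\|D\|^2-\|D^+\|^2$, this is \eqref{eq:dist}.

We prove \eqref{eq:energy} in a form that we will use again. Suppose that ensembles $U,U^+$ with $U_0=U_0^+$ satisfy
\begin{equation}\label{eq:pertEL}
\E\,a(U^+,h)+\langle\nabla f[\rho^*](U^+),h\rangle=\langle p,h\rangle\ \text{ for all }h,\qquad p=\frac{U-U^+}\alpha+e .
\end{equation}
Strong convexity gives $\cE(U^++h)\ge\cE(U^+)+\langle p,h\rangle+\frac m2\|h\|^2$. The choice $h=U^*-U^+$ yields $\|p\|^2\ge2m\cE(U^+)$. The choice $h=U-U^+=\alpha(p-e)$ yields
\[
\cE(U)-\cE(U^+)\ge\alpha\langle p,p-e\rangle+\frac{m\alpha^2}2\|p-e\|^2\ge\frac\alpha2\big(\|p\|^2-\|e\|^2\big).
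\]
Therefore
\begin{equation}\label{eq:pert}
(1+\alpha m)\cE(U^+)\le\cE(U)+\tfrac\alpha2\|e\|^2 .
\end{equation}
For $(U,U^+)=(X,X^+)$ we have $e=\nabla f[\rho^*](X^+)-\nabla f[\rho^X](X^+)$. So $\|e\|\le\kappa\|D\|$, and \eqref{eq:energy} follows. If $\kappa=0$, then $e=0$, and
\[
\cE(X)-\cE(X^+)\ge\big(\alpha+\tfrac12m\alpha^2\big)\|p\|^2\ge(2\alpha m+\alpha^2m^2)\cE(X^+).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\alpha\kappa^2\le m$, estimate \eqref{eq:dist} gives, for every ensemble $X$,
\begin{equation}\label{eq:contract}
\|T_{\rho^X}X-X^*\|^2\le q\,\|X-X^*\|^2 .
\end{equation}
Let $d_\ell=\|X^{(\ell)}-(X^{(\ell)})^*\|$. By \eqref{eq:energy} and Lemma~\ref{lem:res}, under any schedule,
\begin{equation}\label{eq:rec}
\cE_{\ell+1}\le\cE(X^{(\ell+1/2)})\le q\big(\cE_\ell+\tfrac12\alpha\kappa^2d_\ell^2\big)\le\theta_1\cE_\ell\le2\cE_\ell .
\end{equation}

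\begin{proof}[Proof of (i)]
For $0\le i<n$, \eqref{eq:contract} and \eqref{eq:equiv} give $d_{\ell+i}^2\le\frac2mq^i\cE_\ell$. Hence
\[
\cE_{\ell+i+1}\le q\,\cE_{\ell+i}+\frac{\alpha\kappa^2}m\,q^{i+1}\cE_\ell,
\]
and induction gives $\cE_{\ell+n}\le\theta_n\cE_\ell$.

Let $\kappa\ge m$. Then $\alpha m\le1$, so $1+\alpha m\ge2^{\alpha m}$. With $s=N\alpha m$, and using $1+s\le2\cdot2^{s/2}$,
\[
\theta_N\le\frac{\kappa^2}{m^2}(1+s)2^{-s}\le\frac{2\kappa^2}{m^2}\,2^{-s/2}.
\]
This is at most $\frac12$ when $s\ge4\log_2(2\kappa/m)$. If $\kappa<m$, then $\alpha\kappa^2/m<\alpha m$, so $\theta_1<1$. The case $\kappa=0$ follows from Lemmas~\ref{lem:step} and~\ref{lem:res}.
\end{proof}

\begin{proof}[Proof of (ii)]
The map $T_\rho$ is Lipschitz on $H^1$, so it preserves Lipschitz ensembles. By induction and Lemma~\ref{lem:rigid}, every iterate is Lipschitz and has the same law as in the run with $\cS=\emptyset$. Apply (i) to that run.
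\end{proof}

\begin{proof}[Proof of (iii)]
We split the error into two parts. The first is the linear response to the population error, which is a Lipschitz function of the starting point. The second is a remainder whose energy contracts in spite of resampling.

Fix $n\ge1$ and consider any run with $\varepsilon^2:=\cE_0\le1$. Below, $C$ and $O(\cdot)$ depend only on $n,\alpha,\lambda,L,\kappa,M$, and all indices are at most $n$. We will show that
\begin{equation}\label{eq:window}
\cE_n\le\big(1+n(1+n\alpha\kappa)^2\big)\,q^n\varepsilon^2+C\varepsilon^{5/2}.
\end{equation}
By \eqref{eq:rec}, all iterates and half-iterates have $\cE\le C\varepsilon^2$. By \eqref{eq:errors}, (A1) and (A3), the fields
\[
g^\ell_t=\nabla f_t[\rho^{(\ell)}]-\nabla f_t[\rho^*]
\]
are bounded by $C\varepsilon$ and $C\varepsilon$-Lipschitz on $\R^d$, uniformly in $t$.

\emph{Step 1: the linear response.} Recall $A$ and $Q_x$ from \eqref{eq:Q}. Set $z^0=0$ and define $z^{\ell+1}(x)\in H$, for every $x\in\R^d$, by
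\begin{equation}\label{eq:z}
Q_x(z^{\ell+1}(x),h)=\langle w^{\ell+1}(x),h\rangle_\nu\quad(h\in H),\qquad w^{\ell+1}(x):=\frac{z^\ell(x)-z^{\ell+1}(x)}\alpha-g^\ell(\Gamma(x)).
\end{equation}
The form $Q_x+\alpha^{-1}\langle\cdot,\cdot\rangle_\nu$ is $m_1$-coercive on $H$ and Lipschitz in $x$. Its solution operator from $L^2(\nu)$ to $H$ is therefore uniformly bounded and Lipschitz in $x$. By induction and \eqref{eq:bilip}, the maps $z^\ell:\R^d\to H$ and $w^\ell:\R^d\to L^2(\nu)$ are bounded by $C\varepsilon$ and $C\varepsilon$-Lipschitz. Define the corrected ensembles
\[
\tilde X^{(\ell)}=X^{(\ell)}-z^\ell(X^{(\ell)}_0),\qquad\tilde X^{(\ell+1/2)}=X^{(\ell+1/2)}-z^{\ell+1}(X_0^{(\ell)}).
\]

\emph{Step 2: the particle update contracts the corrected energy.} Abbreviate $X=X^{(\ell)}$, $X^+=X^{(\ell+1/2)}$, $z=z^{\ell+1}(X_0)$ and $A=A(X_0)$. Subtracting \eqref{eq:z} from \eqref{eq:EL} shows that $(\tilde X^{(\ell)},\tilde X^{(\ell+1/2)})$ satisfies \eqref{eq:pertEL} with
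\[
e=\big[\nabla f[\rho^*](X^+-z)-\nabla f[\rho^*](X^+)+Az\big]+\big[g^\ell(X^*)-g^\ell(X^+)\big].
\]
Since $\sup_t|z_t|\le C\varepsilon$ on every path, (A3) gives $|e_t|\le C\varepsilon(|X_t^+-X_t^*|+\varepsilon)$. Thus $\|e\|\le C\varepsilon^2$, and \eqref{eq:pert} yields
\begin{equation}\label{eq:s2}
\cE(\tilde X^{(\ell+1/2)})\le q\,\cE(\tilde X^{(\ell)})+C\varepsilon^4 .
\end{equation}

\emph{Step 3: resampling raises the corrected energy by at most $C\varepsilon^3$.} For $h\in H$, \eqref{eq:ELstar} gives
\[
j(\Gamma(x)+h;\rho^*)-j(\Gamma(x);\rho^*)=\tfrac12Q_x(h,h)+\int\phi_{t,x}(h_t)\dd\nu(t),
\]
where the Taylor remainder satisfies $|\nabla\phi_{t,x}(y)|\le\frac M2|y|^2$. In particular,
\[
|\phi_{t,x}(y-y')-\phi_{t,x}(y)|\le\tfrac M2|y'|(|y|+|y'|)^2 .
\]
Let $U$ be any ensemble with $\cE(U)\le C\varepsilon^2$. Apply the expansion to $h=U-U^*$ and to $h=U-U^*-z^{\ell+1}(U_0)$. With \eqref{eq:z} we obtain
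\[
\cE\big(U-z^{\ell+1}(U_0)\big)=\cE(U)-\langle w^{\ell+1}(U_0),U-U^*\rangle+\frac12\int Q_x\big(z^{\ell+1}(x),z^{\ell+1}(x)\big)\dd\mu(x)+O(\varepsilon^3).
\]
Now pass from $U=X^{(\ell+1/2)}$ to $U=X^{(\ell+1)}$. The first term does not increase, by Lemma~\ref{lem:res}. The second changes by at most $C\varepsilon^3$, by Lemma~\ref{lem:weak} with $B=C\varepsilon$. The third is unchanged. Hence $\cE(\tilde X^{(\ell+1)})\le\cE(\tilde X^{(\ell+1/2)})+C\varepsilon^3$. Together with \eqref{eq:s2} and $\tilde X^{(0)}=X^{(0)}$, this gives
\begin{equation}\label{eq:s3}
\cE(\tilde X^{(\ell)})\le q^\ell\varepsilon^2+C\varepsilon^3 .
\end{equation}

\emph{Step 4: the linear response decays.} Keep the abbreviations of Step 2, and put
\[
Z=X^*+z^\ell(X_0),\qquad Z'=X^*+z,\qquad\zeta_\ell^2=\int|z^\ell(x)|_\nu^2\dd\mu(x),\qquad\bar\varepsilon=\varepsilon\sqrt{2/m}.
\]
Since $X-Z=\tilde X^{(\ell)}-X^*$, estimates \eqref{eq:s3} and \eqref{eq:equiv} give
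\begin{equation}\label{eq:XZ}
\|X-Z\|\le q^{\ell/2}\bar\varepsilon+C\varepsilon^{3/2}.
\end{equation}
Adding \eqref{eq:ELstar} and \eqref{eq:z}, we find
\[
a(Z',h)+\langle\nabla f[\rho^Z](Z')+e',h\rangle_\nu=\alpha^{-1}\langle Z-Z',h\rangle_\nu\qquad(h\in H),
\]
where
\[
e'=\nabla f[\rho^*](X^*)+Az+g^\ell(X^*)-\nabla f[\rho^Z](Z')=\nabla f[\rho^X](Z')-\nabla f[\rho^Z](Z')+O(\varepsilon^2).
\]
By \eqref{eq:lip}, $\|e'\|\le\kappa\|X-Z\|+C\varepsilon^2$. The ensemble $Z^+=T_{\rho^Z}Z$ solves the same equation with $e'=0$. Testing the difference with $Z'-Z^+$ and using $\lambda$-convexity gives $\|Z'-Z^+\|\le\alpha q\|e'\|$. Also $\|Z^+-X^*\|\le q^{1/2}\zeta_\ell$, by \eqref{eq:contract} applied to $Z$. Therefore
\[
\zeta_{\ell+1}=\|Z'-X^*\|\le q^{1/2}\zeta_\ell+\alpha\kappa\,q^{(\ell+1)/2}\bar\varepsilon+C\varepsilon^{3/2}.
\]
Since $\zeta_0=0$, we get $\zeta_\ell\le\ell\alpha\kappa\,q^{\ell/2}\bar\varepsilon+C\varepsilon^{3/2}$. With \eqref{eq:XZ},
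\[
d_\ell^2\le\frac2m(1+n\alpha\kappa)^2q^\ell\varepsilon^2+C\varepsilon^{5/2}.
\]
Insert this in \eqref{eq:rec}, use $\alpha\kappa^2\le m$, and iterate over $\ell<n$. This proves \eqref{eq:window}.

\emph{Step 5: conclusion.} Given $r\in(q,1)$, choose $n$ so that the first term in \eqref{eq:window} is at most $\frac12r^n\varepsilon^2$. Then choose $\varepsilon(r)\in(0,1]$ so that the second term obeys the same bound for $\varepsilon\le\varepsilon(r)$. Every tail of a run is a run, so
\[
\cE_\ell\le\varepsilon(r)^2\quad\Longrightarrow\quad\cE_{\ell+n}\le r^n\cE_\ell .
\]
This implication can be iterated, and at intermediate steps $\cE$ at most doubles by \eqref{eq:rec}. Set $\varepsilon_0=\varepsilon(\frac{1+q}2)$. The claim then holds for $r=\frac{1+q}2$. For any other $r$, the run consequently falls below $\varepsilon(r)^2$ within a number of steps bounded in terms of $r,\alpha,\lambda,L,\kappa,M$. These steps only affect $C_r$.
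\end{proof}

\subsection{Proof of Theorem~\ref{thm:pot}}

\begin{proof}
Let $F$ be potential and satisfy (A1), and let $U\sim\rho$, $U'\sim\rho'$. Since $W_2((1-s)\rho+s\rho',\rho)\le W_2(\rho',\rho)$,
\[
\cF(\rho')-\cF(\rho)=\E[\nabla F[\rho](U)\cdot(U'-U)]+O(\E|U'-U|^2).
\]
So the objective of a potential game has derivative $\cA$. Below, $X=X^{(\ell)}$, $X^+=X^{(\ell+1/2)}$ and $\Delta=X-X^+$.

(i) By \eqref{eq:EL}, (A1) and \eqref{eq:lip},
\[
\cJ(X)-\cJ(X^+)=\int_0^1\cA(X^++s\Delta)[\Delta]\dd s\ge\int_0^1\Big(\frac1\alpha-sL-(1-s)\kappa\Big)\dd s\;\|\Delta\|^2\ge\frac{\|\Delta\|^2}{2\alpha}.
\]
Resampling does not increase $\cJ$, by Lemma~\ref{lem:res}. Summing over $\ell$ proves the claim.

(ii) Let $\cJ^p$ be the objective of the potential pair, and let $f'$ be built from $(F',G')$. Define
\[
\Phi(U)=\cJ^p(U)+\E\int f'_t[\rho^*](U_t)\dd\nu(t)-c,
\]
where the constant $c$ makes $\Phi$ vanish at the equilibrium. Resampling does not increase $\Phi$. The derivative of $\Phi$ at $U$ is $\cA(U)+\langle e(U),\cdot\rangle$, where
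\[
e(U)=\nabla f'[\rho^*](U)-\nabla f'[\rho^U](U),\qquad\|e(U)\|\le\kappa'\|U-U^*\|.
\]
Let $D=U-U^*$. Integrating along the segment from $U^*$ to $U$ gives
\begin{equation}\label{eq:Phi}
\eta m_1\|D\|_H^2\le\|D\|_H^2+(\lambda-\kappa')\|D\|^2\le2\Phi(U)\le\|D\|_H^2+(L+\kappa+\kappa')\|D\|^2 .
\end{equation}

Let $D^+=X^+-X^*$ and take $R$ from \eqref{eq:resid}. By \eqref{eq:mono},
\[
m\|D^+\|\le\|R\|\le(1+\alpha\kappa)\|\Delta\|/\alpha .
\]
Integrate from $X^+$ to $X$, using \eqref{eq:mono} and $\kappa'<m$:
\begin{align*}
\Phi(X)-\Phi(X^+)&\ge\langle R,\Delta\rangle+\frac m2\|\Delta\|^2-\kappa'\Big(\|D^+\|+\frac12\|\Delta\|\Big)\|\Delta\|\\
&\ge\big(1-\alpha\kappa-(1-\eta)(1+\alpha\kappa)\big)\frac{\|\Delta\|^2}\alpha\ \ge\ \frac\eta{2\alpha}\|\Delta\|^2 .
\end{align*}
Integrate from $X^*$ to $X^+$ in the same way, using $\alpha\kappa\le\frac14$:
\[
\Phi(X^+)\le\langle R,D^+\rangle-\frac{m-\kappa'}2\|D^+\|^2\le\frac{\|R\|^2}m\le\frac{2\|\Delta\|^2}{m\alpha^2}.
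\]
The last two estimates give $(1+\alpha\eta m/4)\,\Phi(X^{(\ell+1)})\le\Phi(X^{(\ell)})$. The claim follows from \eqref{eq:Phi} and \eqref{eq:equiv}.
\end{proof}

\end{document}
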